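\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\rG}{\rho_{\mathrm{G}}}
\newcommand{\rGH}{\rho_{\mathrm{GH}}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title[Burn-in of generalized and hybrid MALA]{Burn-in of the generalized and hybrid Metropolis-Hastings Langevin algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nonreversible diffusions, Langevin samplers, lifting method, Metropolis-Hastings, transient phase, MCMC}
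\maketitle

\noindent
{\small
{\bf Abstract}.
A skew-symmetric drift can speed up the convergence of the overdamped Langevin diffusion by a factor of the order of the condition number $\kappa$. Poncet's generalized MALA (GMALA) and generalized hybrid MALA (GHMALA) discretize this diffusion without bias, by reversing the skew drift upon rejection. We ask whether they inherit its short burn-in on concentrated targets. In general they do not, however small the time step is: the reversals follow the sign of the discretization error, and they lock the chain in one direction. In the plane we compute the resulting rates. GMALA is at most $2+\sqrt2$ times faster than MALA. This constant is sharp, and the gain is only $1+O(1/\kappa)$ for large $\kappa$. We also prove lower bounds on its burn-in in every dimension. The rate of GHMALA depends on the third derivative of the potential at the mode. One skewed coordinate can limit its gain to $3/2$, in every dimension and for every skew matrix, while on other targets it is faster than the optimally tuned diffusion. Finally, we show that a slight increase of the proposal temperature gives GMALA the rate of the diffusion.
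}

\section{Introduction}

This article studies the time that two nonreversible MCMC algorithms need to reach the region where their target is concentrated. The target is
\begin{align*}
\pi_\beta(dx)\propto e^{-\beta U(x)}dx,\qquad x\in\R^d,\quad d\geq2,
\end{align*}
where $U$ is strongly convex and minimal at the origin, and $\beta$ is a large inverse temperature or sample size. We denote by $\lambda_1\leq\dots\leq\lambda_d$ the eigenvalues of $H=D^2U(0)$, we work in an associated orthonormal eigenbasis $(e_i)$, and we set $\kappa=\lambda_d/\lambda_1$.

For every skew-symmetric matrix $J$ and every $\xi\in\{-1,1\}$, the diffusion
\begin{align}
\label{eq:sde}
dZ_t=-(I+\xi J)\nabla U(Z_t)dt+\sqrt{2/\beta}\,dW_t
\end{align}
leaves $\pi_\beta$ invariant. Its linearized drift contracts at the exponential rate
\begin{align*}
\rho_J=\min\{\operatorname{Re}\nu:\ \nu\text{ is an eigenvalue of }(I+J)H\}.
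\end{align*}
This rate is $\lambda_1$ when $J=0$, and its maximum over $J$ is $\tr H/d$ (\cite{HHS}, \cite[Theorem 1]{LNP}).

For $J=0$, the Metropolis adjusted Langevin algorithm (MALA, \cite{RT}) discretizes \eqref{eq:sde} and preserves $\pi_\beta$ exactly. For $J\neq0$, Poncet \cite{Po} introduced two algorithms with this property, GMALA and GHMALA. Both treat the skew drift with the implicit midpoint rule, and both replace $\xi$ by $-\xi$ when a move involving this drift is rejected. With time step $h$, the rejection probability is $O(h^{3/2})$. For fixed $\beta$, reversals therefore disappear from any bounded time interval as $h\to0$. This suggests the following question: \emph{when $h$ is small, do these chains approach the mode at the rate $\rho_J$?}

To make it precise, let $(X_n,\xi_n)$ be one of these chains, and define its burn-in time by
\begin{align*}
\tau_\beta=\inf\{n\geq0:\ |X_n|\leq\beta^{-1/2}\log\beta\}.
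\end{align*}
A chain that contracts like $e^{-\rho hn}$ has $\tau_\beta\sim\log\beta/(2h\rho)$. We thus call \emph{burn-in rate} the quantity
\begin{align}
\label{eq:rate}
\rho(h)=\sup\Big\{\rho>0:\ \lim_{\beta\to\infty}\mathbb{P}\Big(\tau_\beta\leq\frac{\log\beta}{2h\rho}\Big)=1\text{ for every fixed }(X_0,\xi_0)\Big\},
\end{align}
with $\sup\emptyset=0$. We write $\rG$ for GMALA and $\rGH$ for GHMALA. The ball of radius $\beta^{-1/2}\log\beta$ has $\pi_\beta$-probability $1-o(1)$. Hence all our lower bounds on $\tau_\beta$ are also lower bounds on the total variation mixing time. Our upper bounds concern $\tau_\beta$ only.

\subsection{Nonreversible samplers and their transient phase}

Unadjusted discretizations of \eqref{eq:sde} can keep its acceleration, at the price of a bias \cite{DPZ,ZMSZ}. The removal of this bias by lifting is due to Poncet \cite{Po}, and to Ma, Fox, Chen and Wu \cite{MFCW} for an explicit proposal. Leli\`evre, Santet and Stoltz \cite{LSS} extended GHMALA to large time steps. General results on lifted chains give their ergodicity \cite{Thin} and compare their asymptotic variances \cite{AL,GM}. Relaxation times of diffusions whose drift switches at independent exponential times are bounded in \cite{EL}. For kinetic samplers, the backtracking caused by momentum flips is a known issue, see for instance \cite{CS,BR}.

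The closest result to ours is Poncet's drift condition for GMALA \cite[Proposition 4]{Po}, which gives geometric ergodicity without a rate. Its proof observes that acceptance in the tails depends on the sign of $\xi\ps{\nabla U}{D^2U\,J\nabla U}$ \cite[Lemma 2.5]{Po}. This observation is our starting point.

Deterministic limits of the transient phase have been obtained for reversible Metropolis chains in \cite{CRR,FMMP,JLM}. Agrawal, Bierkens, Kamatani and Roberts \cite{ABKR} use the same low temperature scaling as we do for piecewise deterministic samplers, and show that rapid changes of direction can hold a trajectory on a curve. They leave gradient-based Metropolis algorithms aside. To our knowledge, burn-in rates have not been computed before for lifted discretizations of \eqref{eq:sde}.

\subsection{Outline}

Section \ref{sec:G} deals with GMALA. The rate of MALA tends to $\lambda_1$ as $h\to0$, and serves as a reference. In the plane, Proposition \ref{prop:plane} gives the limit of $\rG(h)$. It equals $\rho_J$ below a critical intensity of the skew drift, and drops above it. Apart from the critical intensity, which we do not treat, we obtain the sharp bound
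\begin{align*}
\lim_{h\to0}\rG(h)\leq(2+\sqrt2)\lambda_1,
\end{align*}
whereas $\rho_J$ can reach $(1+\kappa)\lambda_1/2$. Proposition \ref{prop:trap} shows that strong skew drifts trap the chain in every dimension. Propositions \ref{prop:allsteps} and \ref{prop:gauss} give lower bounds on the number of iterations that are uniform in $J$ and $h$.

Section \ref{sec:GH} deals with GHMALA. Proposition \ref{prop:skew} exhibits targets, in every dimension, on which no matrix $J$ gains more than a factor $3/2$. In the plane, for generic potentials and strong enough drifts, Proposition \ref{prop:twothirds} gives
\begin{align*}
\lim_{h\to0}\frac1{\rGH(h)}=\frac23\cdot\frac1{\rho_T}+\frac13\cdot\frac1{\rho_J},
\end{align*}
where $\rho_T\in[\lambda_1,\lambda_2]$ is determined by the zeros of a cubic form built from $D^3U(0)$.

In Section \ref{sec:heat} we modify the noise of the GMALA proposal so that the rate tends to $\rho_J$, while the rejection probability at equilibrium remains $O(h^{3/2})$. Section \ref{sec:ex} contains examples.

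\section{Generalized MALA}
\label{sec:G}

We make the following assumption throughout the article. It is a slightly stronger form of \cite[Assumption 2]{Po}.

\begin{assumption}
\label{as:U}
The potential $U$ is of class $C^4$, with $U(0)=0$ and $\nabla U(0)=0$. There exist $0<m\leq L$ such that $mI\leq D^2U\leq LI$, and $|x|\,\|D^3U(x)\|$ is bounded.
\end{assumption}

A step $h>0$ is called \emph{admissible} if $hL\leq1$ and $hL\|J\|<2$. The second condition makes the fixed point iteration of the midpoint rule a contraction.

\begin{algo}[GMALA]
\label{algo:G}
Given $(X_n,\xi_n)=(x,\xi)$, draw independently a standard Gaussian vector $\chi$ and an exponential variable $E$ of mean one.
\begin{enumerate}
\item Compute the solution $y$ of
\begin{align}
\label{eq:prop}
y=x-h\nabla U(x)-h\xi J\nabla U\big(\tfrac{x+y}2\big)+\sqrt{2h/\beta}\,\chi.
\end{align}
\item Move to $(y,\xi)$ if $\ell_\xi(x,y)+E/\beta\geq0$, and to $(x,-\xi)$ otherwise, where
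\begin{align}
\label{eq:ell}
\begin{split}
\ell_\xi(x,y)={}&U(x)-U(y)+\tfrac12\ps{y-x}{\nabla U(x)+\nabla U(y)}\\
&+\tfrac{h\xi}2\ps{J\nabla U(\tfrac{x+y}2)}{\nabla U(x)+\nabla U(y)}\\
&+\tfrac h4\big(|\nabla U(x)|^2-|\nabla U(y)|^2\big).
\end{split}
\end{align}
\end{enumerate}
\end{algo}

This is \cite[Algorithm 2.1]{Po} with the kernel $Q_2^\xi$ recommended there, applied to the potential $\beta U$ with step $h/\beta$. Indeed, the Jacobians of the forward and backward proposals cancel \cite[Lemma 2.3]{Po}, and expanding the two Gaussian exponents shows that the generalized Metropolis-Hastings ratio is $e^{\beta\ell_\xi}$. For $J=0$ the chain $(X_n)$ is MALA.

The burn-in is almost deterministic. Let $\Omega_\beta$ be the event that, during the first $(\log\beta)^2$ iterations, all Gaussian vectors satisfy $|\chi|^2\leq\log\beta$ and all exponential variables lie in $[(\log\beta)^{-3},\log\beta]$. A union bound gives $\mathbb{P}(\Omega_\beta)\to1$. On this event, at each iteration $n<\min(\tau_\beta,(\log\beta)^2)$,
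\begin{align}
\label{eq:noise}
\beta^{-1/2}|\chi|\leq|x|/\sqrt{\log\beta},\qquad 0\leq E/\beta\leq|x|^2/\log\beta.
\end{align}
Later iterations play no role in \eqref{eq:rate}. In all proofs about burn-in rates, we work on $\Omega_\beta$ and consider these iterations only. The step $h$ and the initial state, with $X_0\neq0$, are chosen first, and $\beta$ is then taken large. Unless otherwise stated, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $U$ and $J$.

The first lemma treats small steps. It expresses the rate as a time average of
\begin{align*}
R(x)=\frac{|Hx|^2}{\ps x{Hx}}\in[\lambda_1,\lambda_d].
\end{align*}

\begin{lem}
\label{lem:small}
The following holds for all small enough $h$.
\begin{enumerate}
\item With $g=\nabla U(x)$, every proposal satisfies
\begin{align}
\label{eq:step}
y&=x-h(I+\xi J)g+O(h^2|x|),\\
\label{eq:test}
\ell_\xi(x,y)+E/\beta&=\tfrac{h^2}2\big(\ps g{D^2U(x)(I+\xi J)g}+O(h|x|^2)\big).
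\end{align}
In the set $\mathcal N=\{U\leq h^2\}$, one may replace $g$ by $Hx$ and $D^2U(x)$ by $H$.
\item An accepted move multiplies $U$ by a factor in $[1-Ch,1-ch]$. Two consecutive proposals are never both rejected, and none is rejected if $J=0$. In particular $\tau_\beta$ is of order $\log\beta$, and the chain enters any given neighbourhood of $0$ after a number of iterations that is bounded in $\beta$.
\item We have
\begin{align}
\label{eq:average}
\frac{\log\beta}{2h\tau_\beta}=\frac1{\tau_\beta}\sum_{n<\tau_\beta}R(X_n)+O(h).
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:small}]
By \eqref{eq:noise}, the noise in \eqref{eq:prop} is at most $h^2|x|$, and $E/\beta\leq h^3|x|^2$. Since $\nabla U$ is Lipschitz, we get $|y-x|=O(h|x|)$ and then \eqref{eq:step}. On the segment $[x,y]$ we have $\|D^3U\|\leq C/|x|$. The first line of \eqref{eq:ell} is the error of the trapezoidal rule, so it is $O(h^3|x|^2)$. By skew-symmetry, we can subtract $2\nabla U(\frac{x+y}2)$ from the right factor of the second line, which is then also $O(h^3|x|^2)$. In the third line we insert
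\begin{align*}
\nabla U(y)=g-hD^2U(x)(I+\xi J)g+O(h^2|x|),
\end{align*}
which gives \eqref{eq:test}. In $\mathcal N$ we have $|x|=O(h)$, and (1) follows.

Equation \eqref{eq:step} gives $U(y)=U(x)-h|g|^2+O(h^2|x|^2)$, and both $U(x)$ and $|g|^2$ are of order $|x|^2$. The scalar products in \eqref{eq:test} for $\xi=1$ and $\xi=-1$ add up to at least $2m^3|x|^2$. This proves (2).

In $\mathcal N$, an accepted move changes $\log U$ by $-2hR(x)+O(h^2)$. Just after a rejection, the quotient $\ps{Hx}{H(I+\xi J)Hx}/|x|^2$ is at least $2m^3-Ch$. It varies by $O(h)$ at each accepted move, so at least $c/h$ acceptances follow. Rejections thus have frequency $O(h)$. As $\log U(X_{\tau_\beta})\sim-\log\beta$, summing the increments of $\log U$ gives \eqref{eq:average}.
\end{proof}

The second lemma treats every admissible step, near the mode. We set
\begin{gather*}
\Lambda=(I-\tfrac h2H)^{-1}H,\qquad A_\xi=\Lambda^{1/2}(I+\xi J)\Lambda^{1/2},\\
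M_\xi=(I+\tfrac h2A_\xi)^{-1}(I-\tfrac h2A_\xi).
\end{gather*}
The eigenvalues $\mu_i=\lambda_i/(1-h\lambda_i/2)$ of $\Lambda$ lie in $[\lambda_i,2\lambda_i]$, and $M_{-\xi}=M_\xi^{\mathsf T}$. We write $o(|u|^k)$ for a term that is at most $\epsilon|u|^k$, for any given $\epsilon>0$, once $|x|$ is small and $\beta$ is large. When $U$ is quadratic, $|x|$ need not be small.

\begin{lem}
\label{lem:lin}
Let $h$ be admissible, and set $u=\Lambda^{-1/2}Hx$, $u'=M_\xi u$ and $\bar u=(u+u')/2$. Then
\begin{align}
\label{eq:dissip}
|u|^2-|u'|^2=2h\ps{\bar u}{\Lambda\bar u},\qquad|u|\leq4|\bar u|.
\end{align}
In these coordinates the proposal is $u'+o(|u|)$, and
\begin{align}
\label{eq:lintest}
\ell_\xi(x,y)+E/\beta=\tfrac h4\big(\ps u{\Lambda u}-\ps{u'}{\Lambda u'}\big)+o(|u|^2).
\end{align}
In particular $\|M_\xi\|<1$, and the chain does not leave a small ball $\{|u|\leq r\}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
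The relation $u'=M_\xi u$ means $u'-u=-hA_\xi\bar u$. Taking the scalar product with $2\bar u$ gives the identity in \eqref{eq:dissip}. The inequality follows from $u=(I+\frac h2A_\xi)\bar u$ and $\frac h2\|A_\xi\|\leq hL(1+\|J\|)\leq3$.

Suppose that $U$ is quadratic and $\chi=0$. With $g=Hx$, $g'=Hy$ and $\bar g=(g+g')/2$, equation \eqref{eq:prop} reads $g'-g=-hH(g+\xi J\bar g)$. Substituting $g=\bar g-(g'-g)/2$ on the right gives $g'-g=-h\Lambda(I+\xi J)\bar g$, so the proposal is $M_\xi u$. The first two lines of \eqref{eq:ell} vanish, and $|g|^2=\ps u{\Lambda u}$. The general case follows from $\nabla U(x)=Hx+O(|x|^2)$ and \eqref{eq:noise}.
\end{proof}

In the absence of rejections, the rate is the expected one. We denote the spectral radius by $\spr$.

\begin{lem}
\label{lem:free}
Let $h$ be admissible. Suppose that, from every initial state, the chain enters each neighbourhood of $0$ after a number of iterations that is bounded in $\beta$. Suppose also that no proposal made from some fixed neighbourhood of $0$ is rejected. Then $\rho(h)=-h^{-1}\log\spr M_1$. This quantity tends to $\rho_J$ as $h\to0$.
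\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:free}]
Let $a=\spr M_1=\spr M_{-1}$. Near $0$ the direction $\xi$ is constant and $u_{n+1}=M_\xi u_n+o(|u_n|)$. A norm in which $M_\xi$ has operator norm at most $a+\epsilon$ gives $h\rho(h)\geq-\log(a+2\epsilon)$.

For the converse we may assume $a>0$. Write $u=u^++u^-$, where $u^+$ is the spectral projection on the eigenvalues of modulus $a$. For small $\epsilon$ there are norms such that $\|M_\xi u^+\|\geq(a-\epsilon)\|u^+\|$ and $\|M_\xi u^-\|\leq(a-3\epsilon)\|u^-\|$. Near $0$, the chain preserves the cone $\|u^-\|\leq\|u^+\|$, and in this cone $\|u^+_{n+1}\|\geq(a-2\epsilon)\|u_n^+\|$. Hence $h\rho(h)\leq-\log(a-2\epsilon)$.

Finally, the eigenvalues of $M_1$ are $(1-h\nu/2)/(1+h\nu/2)$, where $\nu$ ranges over those of $(I+J)\Lambda$, and $\Lambda\to H$ as $h\to0$.
\end{proof}

In particular, for small $h$ the rate of MALA is $-h^{-1}\log(1-h\lambda_1)$, which tends to $\lambda_1$.

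\subsection{The planar case}

For $d=2$ we write
\begin{align}
\label{eq:J}
J=\alpha\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\alpha>0,\qquad\alpha_c=\frac{2\sqrt\kappa}{\kappa-1},
\end{align}
and we suppose $\kappa>1$. The trace and the determinant of $(I+J)H$ give
\begin{align}
\label{eq:rhoJ}
\frac{\rho_J}{\lambda_1}=\frac{\kappa+1}2-\frac{\kappa-1}2\sqrt{(1-\alpha^2\alpha_c^2)_+}.
\end{align}
The diffusion is thus optimally tuned when $\alpha\geq1/\alpha_c$. We introduce the polynomials
\begin{align*}
p(t)=1-\alpha(\kappa-1)t+\kappa t^2,\qquad v(t)=\alpha\kappa-(\kappa-1)t+\alpha t^2.
\end{align*}
If $\alpha<\alpha_c$, then $p$ has no real root. If $\alpha>\alpha_c$, it has two positive roots with product $1/\kappa$, and we call $t_*$ the smaller one.

\begin{prop}
\label{prop:plane}
Let $d=2$.
\begin{enumerate}
\item If $\alpha<\alpha_c$, then $\rG(h)\to\rho_J$ as $h\to0$.
\item If $\alpha>\alpha_c$, then $\rG(h)=\rho_*+O(h)$, where
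\begin{align*}
\frac{\rho_*}{\lambda_1}=\Big(\int_{-t_*}^{t_*}\frac{dt}{v(t)}\Big)^{-1}\int_{-t_*}^{t_*}\frac{1+t^2}{1+t^2/\kappa}\,\frac{dt}{v(t)}<1+t_*^2<1+\frac1\kappa.
\end{align*}
If moreover $\alpha>1/\alpha_c$, then from every initial state with $X_0\neq0$ we have $\log\beta/(2h\tau_\beta)=\rho_*+O(h)$ with probability tending to one.
\item For all $\alpha\neq\alpha_c$,
\begin{align*}
\lim_{h\to0}\frac{\rG(h)}{\lambda_1}\leq\min\Big\{2+\sqrt2,\ 1+\frac{8\kappa^2}{(\kappa-1)^3}\Big\}.
\end{align*}
The supremum of the left-hand side over $\alpha$ and $\kappa$ is $2+\sqrt2$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:plane}]
By Lemma \ref{lem:small} we may suppose that the chain is in $\mathcal N$. Set $g=Hx$ and $t=\xi g_2/g_1\in\R\cup\{\infty\}$. Then
\begin{align*}
\frac{\ps g{H(I+\xi J)g}}{|g|^2}=\lambda_1\frac{p(t)}{1+t^2},\qquad R(x)=\lambda_1\frac{1+t^2}{1+t^2/\kappa}.
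\end{align*}
By \eqref{eq:test}, the sign of $p(t)/(1+t^2)+O(h)$ decides acceptance. A rejection changes $t$ into $-t$. By \eqref{eq:step}, an acceptance increases $\arctan t$, taken modulo $\pi$, by $h\lambda_1v(t)/(1+t^2)+O(h^2)$.

If $\alpha<\alpha_c$, then $p(t)/(1+t^2)$ is bounded below by a positive constant. No rejection occurs in $\mathcal N$, and Lemma \ref{lem:free} gives (1).

Let $\alpha>\alpha_c$. Clearly $v>0$ on $(-\infty,0]$. On $(0,t_*]$ we have $p\leq1$, so the identity
\begin{align*}
tv(t)+p(t)=(1+\alpha t)(1+t^2)
\end{align*}
shows that $v>0$ there too. Since $t_*$ is a simple root of $p$, there is $C_1$ such that the proposal is accepted if $t\leq t_*-C_1h$, and rejected if $t_*+C_1h\leq t\leq t_*+c$. For $C_2$ large enough, the interval $\mathcal I=\{|t|\leq t_*+C_2h\}$ is therefore absorbing.

Inside $\mathcal I$ the motion consists of cycles: $t$ increases from $-t_*+O(h)$ to $t_*+O(h)$ by steps $h\lambda_1v(t)+O(h^2)$, and one rejection sends it back. By comparison with Riemann sums, the length of a cycle and the sum of $R$ along it are respectively
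\begin{align*}
\frac1{h\lambda_1}\int_{-t_*}^{t_*}\frac{dt}{v}+O(1)\qquad\text{and}\qquad\frac1{h\lambda_1}\int_{-t_*}^{t_*}\frac{R\,dt}{v}+O(1).
\end{align*}
For a chain started in $\mathcal I$, the average in \eqref{eq:average} is thus $\rho_*+O(h)$. Outside $\mathcal I$ we have $R>\rho_*$, because $R$ increases with $|t|$. So the average is at least $\rho_*-Ch$ from every initial state, and $\rG(h)=\rho_*+O(h)$.

If also $\alpha>1/\alpha_c$, then $v$ has no real root. Within $O(1/h)$ iterations $t$ becomes negative, either through a rejection or by passing through $\infty$. It then increases into $\mathcal I$ without rejection, within $O(1/h)$ further iterations. This completes the proof of (2).

For $\alpha>\alpha_c$, the bound in (3) follows from (2). For $\alpha<\alpha_c$, formula \eqref{eq:rhoJ} gives
\begin{align*}
\frac{\rho_J}{\lambda_1}\leq1+\frac{\kappa-1}2\min\{1,\alpha_c^4\}=\min\Big\{\frac{\kappa+1}2,\ 1+\frac{8\kappa^2}{(\kappa-1)^3}\Big\}.
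\end{align*}
The first term increases with $\kappa$ and the second decreases. They meet at $\kappa=3+2\sqrt2$, where $\alpha_c=1$ and their value is $2+\sqrt2$. For this $\kappa$, the ratio $\rho_J/\lambda_1$ tends to $2+\sqrt2$ as $\alpha\uparrow1$.
\end{proof}

\subsection{Arbitrary dimension}

The trap around the slowest direction $e_1$ is not specific to the plane. The next statement excludes the case $Je_1=0$, in which $\rho_J=\lambda_1$ and there is no acceleration to lose.

\begin{prop}
\label{prop:trap}
Suppose that $\lambda_1<\lambda_2$ and $J=\alpha J_0$, with $J_0e_1\neq0$. There is $C$, depending only on $H$ and $J_0$, such that for all $\alpha>0$,
\begin{align*}
\lambda_1\leq\liminf_{h\to0}\rG(h)\leq\limsup_{h\to0}\rG(h)\leq\lambda_1+C\alpha^{-2}.
\end{align*}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:trap}]
By \eqref{eq:average}, only the upper bound for large $\alpha$ needs a proof. Here $c$ and $C$ depend only on $H$ and $J_0$, while $O(\cdot)$ may depend on $U$ and $\alpha$. Set $K=H^{1/2}J_0H^{1/2}$ and $z=H^{1/2}x/|H^{1/2}x|$. We view $R=\ps z{Hz}$ as a function on the unit sphere, where $e_1$ is a nondegenerate minimum, and we take gradients on this sphere. In $\mathcal N$, an accepted move takes $z$ to
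\begin{align*}
z-\tfrac h2\nabla R(z)-h\xi\alpha Kz+O(h^2).
\end{align*}
By \eqref{eq:test}, acceptance requires $\xi\alpha q(z)\leq|Hz|^2+O(h)\leq2\lambda_d^2$, where
\begin{align*}
q(z)=-\ps{Hz}{Kz}=\tfrac12\tfrac d{ds}R(e^{-sK}z)\big|_{s=0}.
\end{align*}

We have $q(e_1)=0$, and the derivative of $q(e^{-sK}e_1)$ at $s=0$ is $\ps{Ke_1}{(H-\lambda_1I)Ke_1}$. This is positive, since $Ke_1$ is nonzero and orthogonal to $e_1$. By the implicit function theorem, every $z$ near $e_1$ can be written $z=e^{-sK}z^*$ with $q(z^*)=0$, where $s$ and $z^*$ are locally unique and smooth in $z$. Moreover $sq(z)\geq cs^2$. Acceptance therefore requires $\xi s\leq s_0$, with $s_0=C/\alpha$.

An accepted move changes $s$ by $h\xi\alpha$, up to an error of at most $Ch+O(h^2)$. For large $\alpha$ and small $h$ it thus increases $\xi s$, by at most $2h\alpha\leq s_0$. Hence the condition $|s|\leq2s_0$ is preserved.

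To control the other directions, let $\Psi(z)=R(z^*)-\lambda_1$. This function is invariant under the flow $e^{-sK}$, and is comparable to both $|z^*-e_1|^2$ and $|\nabla R(z^*)|^2$. The functions $\Psi$ and $R-\lambda_1$ agree on $\{q=0\}$, and there both have zero derivative along the transverse vector $Kz^*$. So $\nabla\Psi(z^*)=\nabla R(z^*)$, and by invariance $\nabla\Psi(z)=e^{-sK}\nabla R(z^*)$. Consequently
\begin{align*}
\ps{\nabla\Psi(z)}{\nabla R(z)}\geq|\nabla R(z^*)|^2-C|s|\,|\nabla R(z^*)|\geq c\Psi(z)-Cs^2.
\end{align*}
After an accepted move, the value of $\Psi$ is at most $(1-ch)\Psi(z)+Chs^2+O(h^2)$. For a suitable $C'$ independent of $\alpha$, the set $\{|s|\leq2s_0,\ \Psi\leq C's_0^2\}$ is therefore invariant when $h$ is small. For large $\alpha$ it lies inside the domain of the coordinates $(s,z^*)$. On this set $|z-e_1|\leq C/\alpha$, hence $R\leq\lambda_1+C/\alpha^2$. We conclude with \eqref{eq:average}.
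\end{proof}

One may still hope to gain by tuning $J$ and $h$ together. The relevant quantity is then the rate per iteration $h\rG(h)$. The next result rules this out when the target has a single soft direction.

\begin{prop}
\label{prop:allsteps}
Let $\eta=\lambda_1^2\lambda_d/\lambda_2^3$. There are absolute constants $c,C>0$ such that, if $\eta\leq c$, then for every skew-symmetric $J$ and every admissible $h$,
\begin{align*}
h\rG(h)\leq h\lambda_1+C\eta.
\end{align*}
\end{prop}

When $\lambda_d/\lambda_2$ is bounded, the right-hand side is at most $\kappa^{-1}+O(\kappa^{-2})$. On a Gaussian target, MALA with $h=1/\lambda_d$ already achieves $\kappa^{-1}$ (Proposition \ref{prop:heat} with $J=0$).

\begin{proof}[Proof of Proposition \ref{prop:allsteps}]
All constants in this proof are absolute. Set $\delta=\lambda_1/\lambda_2\leq\sqrt\eta$ and $s=h\mu_2\leq2$. Note that $\mu_1\leq\delta\mu_2$, that $h\lambda_1\leq\delta\min(1,s)$, and that $h\mu_1\leq h\lambda_1+\delta^2$. Write $M_\xi e_1=ae_1+w_\xi$ with $w_\xi\perp e_1$. The number $a$ does not depend on $\xi$, since $M_{-\xi}=M_\xi^{\mathsf T}$.

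Suppose first that $\ps{M_\xi e_1}{\Lambda M_\xi e_1}>\mu_1$ for both signs. By \eqref{eq:lintest}, a chain started at a small multiple of $e_1$ rejects every proposal, so $\rG(h)=0$.

Otherwise, one sign satisfies $\mu_1a^2+\ps{w_\xi}{\Lambda w_\xi}\leq\mu_1$. For this sign and $u=e_1$, convexity gives $\ps{\bar u}{\Lambda\bar u}\leq\mu_1$, and \eqref{eq:dissip} yields $1-a^2\leq|w_\xi|^2+2h\mu_1$. Combining these inequalities, we get
\begin{align*}
(\mu_2-\mu_1)|w_\xi|^2\leq2h\mu_1^2.
\end{align*}
For both signs, \eqref{eq:dissip} also gives
\begin{align*}
|w_{\pm1}|^2+\tfrac h2\ps{w_{\pm1}}{\Lambda w_{\pm1}}=1-a^2-\tfrac h2\mu_1(1+a)^2.
\end{align*}
As $\frac h2\Lambda\leq I$, it follows that $|w_{-\xi}|^2\leq2|w_\xi|^2$. For small $\delta$ we have thus shown
\begin{align*}
|w_{\pm1}|\leq W:=3\delta\sqrt s,\qquad|a|\geq1-h\lambda_1-C\delta^2.
\end{align*}

Now let $\xi$ be either sign and let $z\perp e_1$. Then $M_\xi z=\ps{w_{-\xi}}ze_1+z'$ with $z'\perp e_1$. The inequality in \eqref{eq:dissip} gives $|z+z'|/2\geq(\frac14-\frac W2)|z|\geq|z|/5$, and the identity then gives $|z'|\leq(1-s/25)|z|$. Consider the cone of vectors $u=u_1e_1+z$ with $|z|\leq B|u_1|$, where $B=100W/s$. For $u$ in this cone, the first coordinate of $M_\xi u$ has modulus at least
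\begin{align*}
(|a|-WB)|u_1|\geq(1-h\lambda_1-C_1\delta^2)|u_1|.
\end{align*}
The orthogonal part of $M_\xi u$ has norm at most
\begin{align*}
\big(W+(1-s/25)B\big)|u_1|=(1-3s/100)B|u_1|.
\end{align*}

If $s\geq100C_1\delta^2$ and $\delta\leq1/100$, then $h\lambda_1+C_1\delta^2\leq2s/100$, so both matrices map the cone strictly into itself. A chain started in the cone near $0$ stays in it, whichever proposals are rejected. Hence
\begin{align*}
h\rG(h)\leq-\log(1-h\lambda_1-C_1\delta^2)\leq h\lambda_1+C\eta.
\end{align*}
If $s<100C_1\delta^2$, then $h\mu_d\leq C\eta$. By \eqref{eq:dissip} we have $|M_\xi u|^2\geq(1-C\eta)|u|^2$ for all $u$, and $h\rG(h)\leq C\eta$.
\end{proof}

For Gaussian targets, there is also a nonasymptotic bound that needs no condition on the spectrum or on the step. In this case \eqref{eq:prop} has a unique solution for every $h>0$, because the spectrum of $JH$ is imaginary.

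\begin{prop}
\label{prop:gauss}
Let $U(x)=\frac12\ps x{Hx}$, $\beta=1$ and $r\geq d$. For every skew-symmetric $J$ and every $h>0$, there is $X_0$ with $U(X_0)=r^2/2$ such that the total variation distance between the law of $X_n$ and $\pi_1$ exceeds $1/2$ for all $n\leq\min(r,\kappa)/100$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
We may suppose $n\geq1$, so that $r\geq100$. With $g=Hx$, $g'=Hy$ and $\bar g=(g+g')/2$, we have exactly
\begin{align*}
\ell_\xi(x,y)=\tfrac h4(|g|^2-|g'|^2),\qquad U(y)-U(x)=-h\ps{\bar g}g+\sqrt{2h}\ps{\bar g}\chi.
\end{align*}

If $h\lambda_d\leq4$, we start on the line $\R e_1$. The acceptance rule gives $h|HX_k|^2\leq P$ for all $k\leq n$, where $P=4r^2/\kappa+4\sum_{k<n}E_k$. Each accepted move thus lowers $U$ by at most $P+\sqrt{2P}|\chi|\leq2P+|\chi|^2/2$, and
\begin{align}
\label{eq:loss}
U(X_0)-U(X_n)\leq2nP+\tfrac12\sum_{k<n}|\chi_k|^2.
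\end{align}

If $h\lambda_d>4$, we start on $\R e_d$. The function $\Phi(x)=\frac h4|Hx|^2-U(x)$ satisfies $\Phi\leq(h\lambda_d/2-1)U$, with equality at $X_0$. Its increment at an accepted move is $h|\bar g|^2-\sqrt{2h}\ps{\bar g}\chi\geq-|\chi|^2/2$. Since $h\lambda_d/2-1>1$, we obtain \eqref{eq:loss} again.

The right-hand side of \eqref{eq:loss} has expectation $n(8r^2/\kappa+8n+d/2)\leq0.09\,r^2$. Markov's inequality gives $\mathbb{P}(U(X_n)\leq r^2/4)\leq0.36$, whereas $\pi_1(U\leq r^2/4)\geq1-2d/r^2\geq0.98$.
\end{proof}

\section{Generalized hybrid MALA}
\label{sec:GH}

The second algorithm of \cite{Po} tests the reversible and the Hamiltonian moves separately. We use it with the midpoint integrator.

\begin{algo}[GHMALA]
Given $(X_n,\xi)$, perform the following two steps.
\begin{enumerate}
\item Obtain $x$ from $X_n$ by one MALA iteration, leaving $\xi$ unchanged.
\item Solve $y=x-h\xi J\nabla U(\frac{x+y}2)$ and draw a new exponential variable $E'$. Move to $(y,\xi)$ if $U(y)-U(x)\leq E'/\beta$, and to $(x,-\xi)$ otherwise.
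\end{enumerate}
\end{algo}

In the second step, $y-x$ is orthogonal to $\nabla U(\frac{x+y}2)$. The error formula of the midpoint quadrature then gives
\begin{align}
\label{eq:cubic}
U(y)-U(x)=\tfrac1{24}D^3U(\zeta)[y-x,y-x,y-x]
\end{align}
for some $\zeta\in[x,y]$. On a Gaussian target, $\xi$ is thus never reversed. On other targets, the test can detect the sign of this cubic error as long as $\beta|x|^3$ is large. On a logarithmic scale, this covers two thirds of the way from $|x|=1$ to $|x|=\beta^{-1/2}$.

\subsection{A bound for every skew matrix}

\begin{prop}
\label{prop:skew}
Let $U(x)=V(x_1)+\frac12\sum_{i\geq2}\lambda_ix_i^2$, with $V''(0)=\lambda_1$ and $V'''(0)\neq0$. For every skew-symmetric $J$ and every admissible $h<1/\lambda_1$,
\begin{align*}
\rGH(h)\leq\frac32\cdot\frac{-\log(1-h\lambda_1)}h.
\end{align*}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:skew}]
By symmetry we may suppose $V'''\leq-c<0$ on an interval $[-r,r]$. We start at $X_0=ae_1$, with $a>0$ so small that $|x|\leq r$ on the set $\{U\leq2U(X_0)\}$. Since $U(x-h\nabla U(x))\leq U(x)-\frac h2|\nabla U(x)|^2$, the bound \eqref{eq:noise} shows that the MALA steps do not increase $U$. Each Hamiltonian step increases it by at most $\log\beta/\beta$. The chain therefore stays in this set.

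By \eqref{eq:cubic}, an accepted Hamiltonian move with $y_1<x_1$ satisfies $\frac c{24}(x_1-y_1)^3\leq\log\beta/\beta$. By concavity, $V'(x_1)\leq\lambda_1x_1$ on $[0,r]$. As long as the first coordinate $X_{n,1}$ is positive, we deduce
\begin{align*}
X_{n+1,1}\geq(1-h\lambda_1)X_{n,1}-\epsilon_\beta,\qquad\epsilon_\beta=C(\log\beta/\beta)^{1/3},
\end{align*}
whichever moves are accepted. Hence $X_{n,1}\geq(1-h\lambda_1)^na-\epsilon_\beta/(h\lambda_1)$ as long as the right-hand side is positive. It follows that
\begin{align*}
\tau_\beta\geq\big(\tfrac13-o(1)\big)\frac{\log\beta}{-\log(1-h\lambda_1)},
\end{align*}
which is the claim.
\end{proof}

\subsection{The planar case}

Let $d=2$ and let $J$ be given by \eqref{eq:J}. The cubic form
\begin{align*}
T(x)=D^3U(0)[JHx,JHx,JHx]
\end{align*}
is odd, so it vanishes on at least one line through the origin. We set
\begin{align*}
\rho_T=\min\{R(x):\ x\neq0,\ T(x)=0\}.
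\end{align*}
This number does not depend on $\alpha$, and it is unchanged when $D^3U(0)$ is multiplied by a nonzero constant.

\begin{prop}
\label{prop:twothirds}
Let $d=2$ and $\alpha>1/\alpha_c$, so that $\rho_J=(\lambda_1+\lambda_2)/2$. Suppose that $T$ changes sign across every line on which it vanishes. Then
\begin{align*}
\lim_{h\to0}\frac1{\rGH(h)}=\frac2{3\rho_T}+\frac1{3\rho_J}.
\end{align*}
\end{prop}

The hypothesis on $T$ holds when its discriminant is nonzero, and also when it vanishes on a single line.

\begin{proof}[Proof of Proposition \ref{prop:twothirds}]
Lemma \ref{lem:small} with $J=0$ shows that all MALA proposals are accepted. By \eqref{eq:cubic} and Assumption \ref{as:U}, a Hamiltonian step changes $U$ by $O(h^3|x|^2)$. Each iteration thus multiplies $U$ by a factor in $[1-Ch,1-ch]$, and we may suppose that the chain is in $\mathcal N$.

Write $H^{1/2}x=r(\cos\varphi,\sin\varphi)$, and set $b=(\lambda_2-\lambda_1)/2$ and $\omega=\alpha\sqrt{\lambda_1\lambda_2}$. The hypothesis on $\alpha$ means $\omega>b$. Let $I_n$ be the indicator that the $n$-th Hamiltonian move is accepted. Then
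\begin{align}
\label{eq:radius}
\log r_{n+1}-\log r_n&=-hR(X_n)+O(h^2),\\
\label{eq:angle}
\varphi_{n+1}-\varphi_n&=h(\omega\xi_nI_n-b\sin2\varphi_n)+O(h^2).
\end{align}
Define $f(\varphi)=-T(x)/(24r^3)$. In \eqref{eq:cubic} we have $D^3U(\zeta)=D^3U(0)+O(h)$ and $y-x=-h\xi_nJHX_n+O(h^2r_n)$. The energy error is therefore
\begin{align}
\label{eq:error}
U(y)-U(x)=h^3r_n^3\big(\xi_nf(\varphi_n)+O(h)\big).
\end{align}
We divide the burn-in into three phases.

\emph{First phase: $r_n\geq\beta^{-1/3}\log\beta$.} Here $E'/\beta\leq h^4r_n^3$. The move is accepted if $\xi_nf(\varphi_n)\leq-C_1h$, and rejected if $\xi_nf(\varphi_n)\geq C_1h$. In both cases $\xi_{n+1}=-\sign f(\varphi_n)$. Since $f(\varphi_n)-f(\varphi_{n-1})=O(h)$, there is $C_2$ such that, after the first iteration,
\begin{align}
\label{eq:steer}
|f(\varphi_n)|\geq C_2h\quad\Longrightarrow\quad\xi_nI_n=-\sign f(\varphi_n).
\end{align}
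As $f(\varphi+\pi)=-f(\varphi)$, the function $f$ has a periodic primitive $F$. From \eqref{eq:angle} and \eqref{eq:steer} we get
\begin{align*}
F(\varphi_{n+1})-F(\varphi_n)\leq-h(\omega-b)|f(\varphi_n)|+O(h^2).
\end{align*}
This also holds when $|f(\varphi_n)|<C_2h$, since all terms are then $O(h^2)$. The length $N$ of the phase tends to infinity with $\beta$, so summation shows that the average of $|f(\varphi_n)|$ over the phase is $O(h)$. By compactness, for every $\epsilon>0$ there is $C_\epsilon$ such that $R\geq\rho_T-\epsilon-C_\epsilon|f|$. For small $h$, the average $\bar R$ of $R(X_n)$ over the phase is thus at least $\rho_T-2\epsilon$, from every initial state.

Conversely, let $\varphi_*$ be a zero of $f$ at which $R=\rho_T$. Replacing it by $\varphi_*+\pi$ if needed, we may suppose that $f$ passes there from negative to positive values. Fix a small $\delta>0$ and start in $\mathcal N$ at the angle $\varphi_*$. For small $h$, \eqref{eq:angle} and \eqref{eq:steer} show that the angle moves towards $\varphi_*$ whenever $\delta/2\leq|\varphi_n-\varphi_*|\leq\delta$. It therefore stays within $\delta$ of $\varphi_*$, and $\bar R\leq\rho_T+\epsilon$ if $\delta$ is small enough.

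For every initial state, \eqref{eq:radius} gives $hN(\bar R+O(h))=(\frac13+o(1))\log\beta$.

\emph{Second phase: $\beta^{-1/3}(\log\beta)^{-2}\leq r_n<\beta^{-1/3}\log\beta$.} By \eqref{eq:radius} it lasts $O(h^{-1}\log\log\beta)$ iterations, which is negligible.

\emph{Third phase: $r_n<\beta^{-1/3}(\log\beta)^{-2}$.} By \eqref{eq:error} we have $\beta|U(y)-U(x)|\leq C(\log\beta)^{-6}\leq E'$, so every move is accepted. The direction $\xi$ is constant, and
\begin{align*}
X_{n+1}=e^{-h(I+\xi J)H}X_n+O(h^2|X_n|).
\end{align*}
The eigenvalues of $(I+\xi J)H$ are not real. In a suitable norm the matrix above is thus $e^{-h\rho_J}$ times an isometry. The length $N'$ of this phase satisfies $hN'(\rho_J+O(h))=(\frac16+o(1))\log\beta$.

Adding the three lengths, and letting $\beta\to\infty$, then $h\to0$, then $\epsilon\to0$, gives the result.
\end{proof}

\section{A heated proposal}
\label{sec:heat}

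GMALA is trapped because its test rewards a decrease of $|\nabla U|^2$, a quantity which need not decrease along the drift of \eqref{eq:sde}. The potential $U$ decreases in both directions $\xi$. We can add a multiple of its decrease to the test by proposing at a higher temperature. A mismatch between the drift and the noise of a Langevin proposal has been used before, for reversible MALA, in \cite{BB}.

\begin{algo}[Heated GMALA]
\label{algo:heat}
Let $h$ be admissible and set $\theta=\frac12hL\|J\|<1$. Run Algorithm \ref{algo:G} with $\beta$ replaced by $(1-\theta)\beta$ in \eqref{eq:prop} only, and with $\ell_\xi$ replaced by
\begin{align*}
\ell^\theta_\xi(x,y)=\theta\big(U(x)-U(y)\big)+(1-\theta)\ell_\xi(x,y).
\end{align*}
\end{algo}

The Jacobians are unchanged and the Gaussian exponents are multiplied by $1-\theta$. Hence $e^{\beta\ell_\xi^\theta}$ is the generalized Metropolis-Hastings ratio of the new proposal, and the algorithm is unbiased for $\pi_\beta$. It needs no additional evaluation of $U$ or $\nabla U$.

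\begin{prop}
\label{prop:heat}
Consider Algorithm \ref{algo:heat}, with any skew-symmetric $J$.
\begin{enumerate}
\item For every admissible $h$ and every $X_0$ in a neighbourhood of $0$, the probability that a rejection occurs before $\tau_\beta$ tends to $0$ as $\beta\to\infty$.
\item If $h$ is small enough, or if $U$ is quadratic, this holds for every $X_0$, and $\rho(h)=-h^{-1}\log\spr M_1$. In particular $\rho(h)\to\rho_J$ as $h\to0$.
\item For fixed $\beta$, the mean rejection probability under $\pi_\beta$ is $O(h^{3/2})$ as $h\to0$, with a constant that may depend on $\beta$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:heat}]
The noise is only multiplied by a constant, so Lemma \ref{lem:small}(1), Lemma \ref{lem:lin} and Lemma \ref{lem:free} still apply. In the coordinates of Lemma \ref{lem:lin}, we have $U(x)=\frac12|u|^2+\frac h4\ps u{\Lambda u}+o(|u|^2)$. With $\bar g=\Lambda^{1/2}\bar u$, this gives
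\begin{align*}
\ell^\theta_\xi(x,y)&=\tfrac\theta2\big(|u|^2-|u'|^2\big)+\tfrac h4\big(\ps u{\Lambda u}-\ps{u'}{\Lambda u'}\big)+o(|u|^2)\\
&=\theta h|\bar g|^2+\tfrac{h^2}2\ps{\bar g}{\Lambda(I+\xi J)\bar g}+o(|u|^2).
\end{align*}
Since $J$ is skew-symmetric and $0\leq\Lambda\leq2LI$,
\begin{align*}
|\ps{\bar g}{\Lambda J\bar g}|=|\ps{\bar g}{(\Lambda-LI)J\bar g}|\leq L\|J\|\,|\bar g|^2.
\end{align*}
By the choice of $\theta$ we get $\ell_\xi^\theta\geq\frac12h^2m|\bar g|^2+o(|u|^2)$, which is positive by \eqref{eq:dissip}. As $\|M_\xi\|<1$, the chain contracts geometrically without any rejection. This proves (1), from every $X_0$ if $U$ is quadratic.

For small $h$ and any $x$, equations \eqref{eq:step} and \eqref{eq:test} give, with $g=\nabla U(x)$,
\begin{align*}
\ell_\xi^\theta(x,y)&=\tfrac{h^2}2\big(L\|J\|\,|g|^2+\ps g{D^2U(x)(I+\xi J)g}+O(h|x|^2)\big)\\
&\geq\tfrac{h^2}2(m^3-Ch)|x|^2>0.
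\end{align*}
Every move is then accepted and multiplies $U$ by at most $1-ch$. In both cases of (2), Lemma \ref{lem:free} gives the rate.

For (3), recall that $D^3U$ is bounded. Treating the three lines of \eqref{eq:ell} as in the proof of Lemma \ref{lem:small}, we obtain for all $x$ and $y$,
\begin{align*}
|\ell_\xi^\theta(x,y)|\leq C|y-x|^3+Ch(|x|+|y|)\big(|y-x|+|y-x|^2\big).
\end{align*}
For small $h$ we have $|y-x|\leq C(h|x|+\sqrt{h/\beta}\,|\chi|)$. The rejection probability is at most $\beta|\ell_\xi^\theta|$, and $\pi_\beta$ has moments of all orders.
\end{proof}

\begin{rem}
The negative results of Section \ref{sec:G} concern the midpoint proposal. For the explicit Euler proposal of \cite{Po,MFCW}, the scalar product in \eqref{eq:test} becomes $\ps{(I+\xi J)g}{D^2U(x)(I+\xi J)g}$, which is positive. That proposal, however, has a rejection probability of order $h$ at equilibrium in general, which is why it is set aside in \cite{Po}. The heated proposal avoids both drawbacks.
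\end{rem}

\section{Examples}
\label{sec:ex}

\subsection{Anisotropic Gaussian distribution}

Let $U(x)=\frac12(x_1^2+\kappa x_2^2)$. For $\kappa=100$ and $\alpha=5$, the diffusion is optimally tuned and $\rho_J=50.5$. On the other hand $t_*<0.0021$. By Proposition \ref{prop:plane}, the small-step rate of GMALA is less than $1.000005$ from every nonzero initial point, against $1$ for MALA. The heated algorithm has rate $50.5$ in the same limit.

The gain of the heated algorithm persists when we count iterations. Let $\kappa$ be large, $\alpha=\sqrt\kappa$ and $h=\kappa^{-3/2}$. Then $\theta=1/2$, which also bounds the contraction ratio of the fixed point iteration. The matrix $\sqrt\kappa\,hA_1$ converges to
\begin{align*}
\begin{pmatrix}0&1\\-1&1\end{pmatrix},
\end{align*}
whose eigenvalues have real part $1/2$. By Proposition \ref{prop:heat}, the burn-in takes $(1+o(1))\sqrt\kappa\log\beta$ iterations, where $\beta\to\infty$ first and then $\kappa\to\infty$. By Proposition \ref{prop:allsteps}, GMALA needs at least $(\frac12-o(1))\kappa\log\beta$ iterations from some initial point, for every $J$ and every admissible step.

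\subsection{Skewed distributions}

We keep the same quadratic part, take $\alpha>1/\alpha_c$, and set
\begin{align*}
U_i(x)=\tfrac12(x_1^2+\kappa x_2^2)+\epsilon x_i^3e^{-x_i^2},\qquad i\in\{1,2\}.
\end{align*}
Assumption \ref{as:U} holds for small $\epsilon$. For $\epsilon=0$, the argument for the third phase of Proposition \ref{prop:twothirds} applies to the whole burn-in, and $\rGH(h)\to\rho_J=(\kappa+1)/2$. For $\epsilon\neq0$, the form $T$ vanishes exactly on the line $\R e_i$, so $\rho_T=\lambda_i$. Proposition \ref{prop:twothirds} gives
\begin{align*}
\lim_{h\to0}\rGH(h)=\frac32\cdot\frac{\kappa+1}{\kappa+2}\quad\text{for }U_1,\qquad
\lim_{h\to0}\rGH(h)=\frac{3\kappa}{2\kappa+1}\cdot\frac{\kappa+1}2\quad\text{for }U_2.
\end{align*}
Neither limit depends on the size of $\epsilon$. The first shows that the constant $3/2$ in Proposition \ref{prop:skew} is sharp. The second exceeds $\tr H/2=\max_J\rho_J$. For $U_2$, the rejections hold the chain on the stiff axis, and it approaches the mode faster than the diffusion it discretizes.

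\section*{Conclusion}

A small rejection probability at equilibrium does not determine how a lifted Metropolis-Hastings chain behaves during burn-in. There, each decision follows the sign of the discretization error, and a rejection changes the subsequent drift. For GMALA this holds the chain near the slowest direction. For GHMALA it selects a direction that depends on the third derivative of the potential, and that can be slow or fast. Raising the proposal temperature by a relative amount of order $h$ removes the effect for GMALA. These results do not contradict the variance reductions observed in \cite{Po}, which concern the chains at equilibrium.

We have not determined the best constant replacing $2+\sqrt2$ in dimension $d\geq3$, nor whether it is finite. The exact rate of GHMALA in these dimensions also remains open.

\end{document}
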